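# Diverse Quantization of Prior Probabilities by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhim, Varshney, and Goyal showed that $N$ collaborating agents with diverse $K$-level quantizers for prior probabilities can attain the mean Bayes risk error of the best common quantizer with $N(K-1)+1$ levels. This paper proves their theorem from one formula: the increments of the common quantizer are dealt out to the agents, and each agent divides its share by its weight. The proof needs no rank computation and no property of optimal quantizers. It reproduces the team's decision rule at every prior, so it also covers maximum Bayes risk error. A matching converse is proved for interval cells. An example shows that the theorem fails if one both prescribes the weights and confines the representation points to $[0,1]$.

## I. Introduction

Suppose that $N$ agents vote on which of two hypotheses holds, each on the basis of a noisy observation. The prior probability changes from one problem to the next, and each agent perceives it through a quantizer with only $K$ levels. Before voting, the agents exchange their quantized priors and adopt the decision rule that minimizes a weighted average of the risks they perceive. The expected excess risk caused by quantization is the mean Bayes risk error (MBRE).

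The main theorem of Rhim, Varshney, and Goyal [1, Thm. 6] says that such a team, given suitably different quantizers, does as well as a team sharing the best quantizer with $N(K-1)+1$ levels. Their proof starts from the regularity of that best quantizer, writes one linear equation for each of its cells, and counts linearly independent rows to conclude that a solution exists.

This paper writes the solution down. A quantizer with $N(K-1)+1$ levels has $N(K-1)$ increments between consecutive levels, and an agent with $K$ levels can carry $K-1$ of them. Verifying the resulting formula takes one telescoping sum. That verification, Theorem 1 below, is the entire proof. The later results are complements and are not used in it.

Quantization of priors under MBRE was introduced for one agent by Varshney and Varshney [2], who also developed the minimax version [3]. The three-agent case of the diversity theorem appears in [4], and the general statement reappears in [5]. The proof in the arXiv version of [1] is the simplest earlier one known to me. Comparisons and theorem numbers refer to that version; for the journal version and for [4], [5], I rely on the abstracts.

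Two ideas used here come from [1]: the team responds only to the weighted average of the quantized priors [1, Thm. 5], and the cell boundaries of a fine quantizer can be shared among the agents [1, eq. (13)]. Writing a multilevel signal as a sum of steps is also an old device. It is called threshold decomposition in nonlinear filtering [6], where a block version is known as well [7]. The contribution is to combine these ideas into a closed form that makes the existence argument unnecessary.

Section II sets up the detection model. Section III proves the theorem and its complements. Section IV gives examples that mark the limits of the statement, Section V treats the minimax criterion, and Section VI concludes.

## II. Team Detection Model

An object is in state $h_0$ with probability $p$ and in state $h_1$ otherwise. Each agent turns its observation into a vote, and a fixed fusion rule turns the votes into a global decision. Let $\Gamma$ be the set of decision rules available to the team. In [1], the fusion rule is $L$-out-of-$N$ and all agents apply the same local rule. Neither restriction is needed here, and the likelihoods are arbitrary.

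A rule $\gamma\in\Gamma$ has global false alarm and missed detection probabilities $P_E^{\rm I}(\gamma)$ and $P_E^{\rm II}(\gamma)$. With costs $c_{10}$ and $c_{01}$ for these errors, its Bayes risk is

$$
r_\gamma(p)=p\,c_{10}P_E^{\rm I}(\gamma)+(1-p)\,c_{01}P_E^{\rm II}(\gamma).
$$

The only property of $r_\gamma$ that matters is that it is affine in $p$.

For $a\in[0,1]$, let $\gamma_a$ be the rule that the team selects when minimizing $r_\gamma(a)$ over $\Gamma$. As is implicit in [1], a minimizer is assumed to exist and ties are broken in a fixed way. The *Bayes risk error* from acting on $a$ when the true prior is $p$ is

$$
d(p,a)=r_{\gamma_a}(p)-r_{\gamma_p}(p)\ \ge\ 0 .
$$

## III. Quantized Prior Probabilities

The prior is now a realization of a random variable $P_0$ with a density on $[0,1]$. A *$K$-level quantizer* is a measurable real function on $[0,1]$ with at most $K$ values. The values are its *representation points*, and their preimages are its *cells*. Throughout,

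$$
M=N(K-1)+1 .
$$

### A. Identical Quantizers

When all agents share a quantizer $q:[0,1]\to[0,1]$, they minimize $r_\gamma(q(p))$ over $\gamma$. Their MBRE is

$$
D(q)=\mathbb E\big[d(P_0,q(P_0))\big].
$$

### B. Diverse Quantizers

Fix weights $u_1,\dots,u_N>0$ with sum $1$. When Agent $i$ has its own quantizer $q_i$, the team minimizes the *perceived common risk* $\sum_i u_i\,r_\gamma(q_i(p))$ of [1]. Because $r_\gamma$ is affine,

$$
\sum_{i=1}^N u_i\,r_\gamma(q_i(p))=r_\gamma(\bar q(p)),
\qquad\text{where }\ \bar q=\sum_{i=1}^N u_iq_i . \tag{1}
$$

The team therefore acts as if every agent used $\bar q$, and its MBRE is $D(\bar q)$.

The average $\bar q$ is required to take values in $[0,1]$. The individual representation points are unconstrained real numbers, as they are in the linear system solved in [1]. Section III-C returns to this point.

**Theorem 1.** *For any weights and any $M$-level quantizer $q:[0,1]\to[0,1]$, there are $K$-level quantizers $q_1,\dots,q_N$ with $\bar q=q$. In particular, $N$ agents with diverse $K$-level quantizers can achieve the minimum MBRE of $N$ agents with identical $(N(K-1)+1)$-level quantizers.*

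*Proof.* Let $x_0<\dots<x_m$ be the values of $q$. Since $m\le N(K-1)$, we can split $\{1,\dots,m\}$ into disjoint sets $B_1,\dots,B_N$ of at most $K-1$ elements each. On the cell where $q(p)=x_j$, define

$$
\boxed{\,q_i(p)=x_0+\frac1{u_i}\sum_{k\in B_i,\ k\le j}(x_k-x_{k-1}).\,} \tag{2}
$$

The sum runs over an initial segment of $B_i$. There are at most $K$ such segments, counting the empty one, so $q_i$ has at most $K$ values. On the same cell,

$$
\bar q(p)=x_0+\sum_{k=1}^{j}(x_k-x_{k-1})=x_j=q(p).
$$

By (1), the two teams choose the same decision rule at every $p$, so they have the same MBRE. Taking $q$ to be optimal gives the last assertion. ∎

If $K\ge2$ and $q$ uses all $M$ levels, then each $q_i$ uses all $K$ levels. The $q_i$ are then also pairwise different, since for $k\in B_i$ only $q_i$ distinguishes the cell of $x_{k-1}$ from the cell of $x_k$.

### C. Range of the Representation Points

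Division by $u_i$ may carry a representation point outside $[0,1]$. The team's decisions are unaffected, but one may wish to read each $q_i(p)$ as a probability. Let

$$
S_i=\sum_{k\in B_i}(x_k-x_{k-1}),\qquad S=\sum_{i=1}^N S_i=x_m-x_0 .
$$

**Theorem 2.** *The quantizers in Theorem 1 can be given values in $[0,1]$ in each of the following cases:*

*(a) the weights may be chosen together with the quantizers;*

*(b) the weights are prescribed, and some split satisfies $S_i\le u_i$ for all $i$.*

*Proof.* (a) If $S=0$, take $q_i=q$. Otherwise, set $u_i=S_i/S$ for each agent with $B_i\neq\emptyset$. The values of (2) then lie between $x_0$ and $x_0+S_i/u_i=x_m$. Any remaining agents copy the quantizer of one of these agents and share that agent's weight, which leaves $\bar q$ unchanged.

(b) Since $0\le x_0\le1-S$, we have $x_0=\theta(1-S)$ for some $\theta\in[0,1]$. Replace the leading constant $x_0$ in (2) by $\theta(1-S_i/u_i)$. The new constants have weighted average $\theta(1-S)=x_0$, so $\bar q$ is unchanged. Moreover,

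$$
0\le q_i\le\theta(1-S_i/u_i)+S_i/u_i\le1 . \qquad ∎
$$

Some hypothesis of this kind is necessary. Section IV-B gives a problem with equal weights in which no quantizers with values in $[0,1]$ achieve the MBRE of Theorem 1.

### D. Optimality

The design procedure in [1] works with *interval quantizers*, whose cells are all intervals. In this class the comparison with $M$ levels is exact. The first half of the proof is the nearest neighbor argument of [2].

**Theorem 3.** *For any weights, the infimum of the MBRE over teams of $K$-level interval quantizers equals the infimum over identical $M$-level quantizers. If either infimum is attained, so is the other.*

*Proof.* Let $q$ be a common $M$-level quantizer. Among its representation points $a$ that minimize $r_{\gamma_a}(p)$, let $q'(p)$ be the largest. Then $d(p,q'(p))\le d(p,q(p))$ for every $p$.

For $a<b$, the affine function $r_{\gamma_b}-r_{\gamma_a}$ is nonnegative at $a$ and nonpositive at $b$, so it is nonincreasing. Thus, once $b$ is at least as good as $a$, it stays so as $p$ grows. It follows that $q'$ is nondecreasing. Applying (2) to $q'$ gives nondecreasing quantizers with average $q'$, and nondecreasing quantizers have interval cells.

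Conversely, let $q_1,\dots,q_N$ be $K$-level interval quantizers, and suppose that $\bar q$ takes distinct values at $t_0<\dots<t_n$. At each of the $n$ steps, some $q_i$ changes. An interval quantizer never returns to a value it has left, so each $q_i$ changes at most $K-1$ times. Hence $n\le N(K-1)$, and $\bar q$ is a common $M$-level quantizer with the same Bayes risk error as the team at every $p$. ∎

The gain from diversity is strict under the nondegeneracy property stated in [1, Thm. 1].

**Theorem 4.** *Let $N,K\ge2$, and suppose that $d(p,a)>0$ whenever $p\ne a$. For every common $K$-level quantizer $q$, some team of diverse $K$-level quantizers has strictly smaller MBRE.*

*Proof.* The support of $P_0$ is infinite, so it contains a point $a$ that is not a value of $q$. For each of the finitely many values $x$ of $q$, the inequality $r_{\gamma_a}(p)<r_{\gamma_x}(p)$ holds at $p=a$. By continuity, these inequalities all hold on a neighborhood of $a$, which has positive probability. Resetting $q$ to $a$ on that neighborhood strictly lowers the MBRE and uses at most $K+1\le M$ levels. Now apply Theorem 1. ∎

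### E. Comparison to the Earlier Proof

The proof of [1, Thm. 6] draws on the regularity of optimal quantizers, which is derived from strict convexity of the Bayes risk error. It also uses a count of independent rows in a matrix of unknown representation points, and the monotonicity of the optimal MBRE in the number of levels. To obtain actual quantizers, [1] then splits the cell boundaries and leaves a linear system to be solved.

Theorem 1 uses none of those three ingredients. It retains only the averaging identity (1), and it applies to every $q$, whether or not $q$ is optimal or has interval cells. Formula (2) also completes the design procedure, since it solves the linear system for every split of the boundaries.

## IV. Examples

Take $N=K=2$, $u_1=u_2=\tfrac12$, $c_{10}=c_{01}=1$, and the OR fusion rule. Let the observations be conditionally independent on $[0,1]$, with distribution function $\sqrt{2y-y^2}$ under $h_0$ and $y$ under $h_1$. The likelihood ratio is increasing, so the relevant common rules vote for $h_1$ when the observation exceeds a threshold $\lambda\in[0,1]$. Then $P_E^{\rm I}=(1-\lambda)^2$ and $P_E^{\rm II}=\lambda^2$, and

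$$
r_\lambda(p)=p(1-\lambda)^2+(1-p)\lambda^2=p(1-p)+(p-\lambda)^2 .
$$

The best threshold for prior $a$ is $\lambda=a$, so $d(p,a)=(p-a)^2$.

### A. Uniform Priors

Let $P_0$ be uniform. A cell of measure $w$ contributes at least $w^3/12$ to the MBRE. By convexity of $w^3$, an optimal three-level quantizer has boundaries $\frac13,\frac23$, values $\frac16,\frac12,\frac56$, and MBRE $1/108$. Formula (2) gives

$$
q_1(p)=\tfrac16+\tfrac23\,\mathbf 1\{p\ge\tfrac13\},\qquad
q_2(p)=\tfrac16+\tfrac23\,\mathbf 1\{p\ge\tfrac23\}.
$$

By Theorem 3, no pair of two-level interval quantizers does better.

The restriction to intervals matters in that converse. Let $q_1(p)=\mathbf 1\{p\ge\frac12\}$, and let $q_2$ equal $\frac14$ on $[0,\frac14)\cup[\frac12,\frac34)$ and $\frac34$ elsewhere. Their average is the uniform four-level quantizer, whose MBRE is $1/192$.

### B. Clustered Priors

Let $P_0$ be uniform on the union of three intervals of half-width $\varepsilon=0.01$ centered at $0.1$, $0.2$, and $0.9$. Rounding to the nearest center is a three-level quantizer with MBRE $\varepsilon^2/3$.

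Suppose that two-level quantizers $q_1,q_2$ with values in $[0,1]$, and with cells of any shape, did at least as well. Each of the three intervals has probability $\frac13$, so each contains a point $p$ with $|p-\bar q(p)|\le\varepsilon$. Hence $\bar q$ takes values $y_1,y_2,y_3$ within $0.02$ of $0.1$, $0.2$, $0.9$, respectively.

Changing one agent's output moves $\bar q$ by at most $\frac12$, while $y_3-y_1$ and $y_3-y_2$ both exceed $\frac12$. Fix an output pair that produces $y_3$. Any pair that produces $y_1$ or $y_2$ must differ from it in both coordinates. With two levels per agent there is only one such pair, so $y_1=y_2$, a contradiction.

Thus, for prescribed weights, [1, Thm. 6] holds in general only if representation points outside $[0,1]$ are allowed, as they are in Theorem 1.

## V. Maximum Bayes Risk Error

The minimax criterion of [3] and [1, Sec. V] replaces $D(q)$ by $\sup_{p}d(p,q(p))$. The constructions in Theorems 1 and 2 preserve the Bayes risk error at every $p$, and both comparisons in the proof of Theorem 3 hold at every $p$. These three theorems therefore hold for maximum Bayes risk error with the same proofs. In particular, applying (2) to a minimax $M$-level quantizer gives $N$ quantizers with $K$ levels and the same worst-case performance.

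## VI. Conclusion

The equivalence between diverse $K$-level quantization and identical $(N(K-1)+1)$-level quantization rests on two facts. Risk is affine in the prior, so a collaborating team acts on the weighted average of its quantizers. A quantizer is its lowest value plus a sum of increments, and these can be distributed $K-1$ to an agent. Formula (2) carries out the distribution for any likelihoods, fusion rule, weights, and distribution of priors.
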